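\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ans}{\text{Answer}}

\title{Can One Attention Head per Step Run\\ Dynamic Programming on an Edge List?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming (DP) underlies many decision-making problems on graphs, and language models usually receive a graph as a list of edges. Wu et al.\ (2024) showed that a log-precision Transformer of constant width and depth $O(k)$ simulates $k$ DP steps on such a list, with min, max, sum or mean aggregation. Their proof uses four attention operations per step and imports them from an earlier paper. We give a simpler, self-contained proof with one attention head per step. Each edge asks the other edges directly for the aggregate it needs, so nothing is broadcast. A single score formula covers all four aggregators, and sums need no degree counting, because one heavily weighted token holds the softmax denominator almost constant. The proof consists of one softmax estimate and one induction, and attention contributes no error, however large $k$ is.
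\end{abstract}

\section{Introduction}

Task planning in language agents can be posed as decision-making on a graph of sub-tasks \cite{wu}. A language model sees this graph only as a sequence of tokens, and one may ask whether this limits what it can compute. The main theorem of Wu et al.\ \cite[Theorem 1]{wu} says that the format is no obstacle to dynamic programming: constant width, logarithmic precision and constant depth per step suffice.

Their proof imitates a graph neural network. It copies states to nodes, broadcasts them to edges, attaches the costs, and aggregates. These four operations rest on a lemma, quoted from Feng et al.\ \cite{feng}, that attention can approximately copy, average, maximize and sum over a set of tokens. That lemma holds much of the difficulty. Softmax returns an average, so summing over a neighborhood of unknown size takes an argument, and the approximation errors must be controlled over $k$ steps.

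In this paper, we shorten the construction and prove everything it uses. Our contributions are the following.
\begin{enumerate}
\item \textbf{One Head per Step:} After two preparatory attention layers, a DP step is one head together with token-wise computation. There is no copying or broadcasting between steps.
\item \textbf{One Lemma for All Operations:} Copy, min, max, mean and sum come from the same score formula and the same estimate. The network never computes a degree, takes a reciprocal, or multiplies a mean by a count.
\item \textbf{No Accumulation of Attention Errors:} Each head is exact after rounding, so the induction is on equalities and the precision does not depend on $k$.
\end{enumerate}
The ingredients have precedents. In particular, edge-to-edge routing appears in the work of Luo et al.\ \cite{luo} on temporal graphs. Appendix~\ref{sec:related} gives the credits.

\section{Preliminaries}

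In this section, we fix the setting and recall the existing proof.

\subsection{Dynamic Programming on Edge Lists}

The DP update is
\begin{equation}\label{eq:dp}
\Ans[t][i]=f\Big(\square_{j\in\mathcal T(i)}\;g\big(\Ans[t-1][j],\,c[i][j]\big)\Big).
\end{equation}
The input has one triple of tokens for each node $i$ and each $j\in\mathcal T(i)$, in any order, followed by one pair for each node:
\begin{equation}\label{eq:input}
\underbrace{\cdots\quad i\ \ j\ \ c[i][j]\quad\cdots}_{\text{edge list}}\qquad
\underbrace{\cdots\quad i\ \ \Ans[0][i]\quad\cdots}_{\text{initial states}}
\end{equation}
Nodes are named $1,\dots,n$, and $N$ bounds the input length. We call the values of $g$ \emph{messages}. The assumptions are those of \cite{wu}.

\begin{assumption}\label{as:mlp}
Constant-size MLPs approximate $f$ and $g$.
\end{assumption}
\begin{assumption}\label{as:agg}
$\square\in\{\min,\max,\mathrm{sum},\mathrm{mean}\}$.
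\end{assumption}

\subsection{Log-precision Simulation}

Wu et al.\ leave the numerical conventions implicit, so we state ours.

\textbf{Transformers:} A layer is multi-head softmax attention followed by a two-layer feed-forward network, both with residual connections. The activation, shared with the MLPs above, is ReLU or GeLU. Attention is unmasked, as in \cite{wu}, where edge tokens read the states that follow them. Weights may depend on $N$. Constant width bounds all dimensions and the number of heads. Log-precision means fixed-point numbers with $O(\log N)$ bits, $B$ of them after the binary point. Every operation is rounded to the nearest such number, with ties upward, and softmax first subtracts the largest score.

\textbf{Simulation:} The problem must itself fit in this precision. Thus the MLP weights have $O(\log N)$ bits, inputs are multiples of some $\delta\le1$, and inputs, states and messages lie in $[-R,R]$. Here $R\ge N+2$ and $1/\delta$ are powers of two, polynomial in $N$. An empty aggregate has the value $\bot$, which is $R$ for min, $-R$ for max, and $0$ for sum and mean.

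Let $[z]$ be the multiple of $\delta$ nearest to $z$, with ties upward. Let $\hat f,\hat g$ be the given MLPs, evaluated in the Transformer's arithmetic, with outputs rounded by $[\cdot]$ and with $\hat g$ clipped to $[-R,R]$. Running \eqref{eq:dp} with these MLPs gives
\begin{equation}\label{eq:run}
a_0(i)=\Ans[0][i],\qquad
a_t(i)=\hat f\Big(\Big[\square_{j\in\mathcal T(i)}\;\hat g\big(a_{t-1}(j),\,c[i][j]\big)\Big]\Big).
\end{equation}
Rounding the aggregate has an effect only for the mean. We will reproduce \eqref{eq:run} exactly, so the proof does not depend on the sense in which the MLPs approximate $f$ and $g$.

\subsection{The Current Proof}

The proof in \cite{wu} repeats four blocks $k$ times. The first copies each state to its node token and broadcasts it. The second attaches edge costs, the third evaluates $g$, and the fourth aggregates and evaluates $f$. The first, second and fourth blocks invoke the imported lemma. Table~\ref{tab:compare} compares the two proofs.

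\begin{table}[h]
\centering
\caption{\textbf{Comparison of the Two Proofs}}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
& Wu et al.\ \cite{wu} & This paper\\
\midrule
Attention operations per step & four & one, after a single setup\\
Heads for a sum & two & one\\
Imported results & COPY, MEAN, MAX, SUM & none\\
Attention error & $\epsilon$ per operation, not tracked & zero after rounding\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Result and Insights}

\begin{theorem}[Expressiveness, {\cite[Theorem 1]{wu}}]\label{thm:main}
Under Assumptions~\ref{as:mlp} and~\ref{as:agg}, for all $N$ and $k\ge1$ there is a log-precision Transformer of constant width and depth $O(k)$ that simulates $k$ steps of \eqref{eq:dp}. Precisely, on every input \eqref{eq:input} of length at most $N$, every token naming a node $i$ ends up holding $a_k(i)$. The width and precision are independent of $k$. In particular, one step takes constant depth.
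\end{theorem}

The proof is in Appendix~\ref{sec:proof}. Three questions explain the argument and its scope.

\textbf{Why is no broadcast needed?} To form its next message, the edge $(i,j)$ needs the new state of $j$. This is $\hat f$ applied to an aggregate of the messages on the edges $(j,\cdot)$. So the edge can attend to those edges and apply $\hat f$ itself. Its key is its first endpoint and its query is its second.

\textbf{How can one head compute a sum?} Give unnormalized weight $1$ to each of $d$ messages, and weight $\lambda\gg d$ to a \emph{sink} token of value $0$. If values are scaled by $\lambda$, the head returns
\[
\frac{\lambda}{\lambda+d}\,(m_1+\dots+m_d),
\]
which rounds to the sum once $\lambda$ is large enough. The input already contains one sink per node, namely its token among the initial states.

The following lemma covers this head and all the others. Put $M=R/\delta$. In the lemma and in the proof of Theorem~\ref{thm:main}, we measure data in units of $\delta$. Inputs and messages are then integers in $[-M,M]$, and $[\cdot]$ rounds to an integer.

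\begin{lemma}[One head suffices]\label{lem:head}
Let each token $r$ hold a label $\ell_r$, a query $q_r$, a priority $\pi_r$ and a value $v_r$, all integers in $[-M,M]$, together with $\ell_r^2$ and the constant $1$. Let $G_p$ be the set of tokens whose label is nearest to $q_p$. For large enough $B=O(\log M)$, one head followed by a constant shift and rounding can deliver either of the following to each token $p$, exactly:
\begin{enumerate}
\item[(a)] $[\mu]$, where $\mu$ is the mean of $v_r$ over the tokens of highest priority in $G_p$;
\item[(b)] $\mu=\sum_{r\in G_p}v_r$, whenever one token of $G_p$ has priority $1$ and value $0$, and the others have priority $0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:head}.

\textbf{How close is the output to the true answer?} This now concerns only \eqref{eq:dp} and \eqref{eq:run}. The work on which \cite{wu} builds defines approximation as follows \cite[Definition 4.1]{feng}. There are constants $L,\rho>0$ such that, for every $\epsilon>0$ and every bound on the arguments, the MLP can be given weights polynomial in $1/\epsilon$ and that bound, and has error at most $\epsilon+L\eta$ when its argument is perturbed by $\eta<\rho$. Under this reading we obtain the following, proved in Appendix~\ref{sec:true}.

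\begin{proposition}[Recovering the true answers]\label{prop:true}
The Transformer in Theorem~\ref{thm:main} can be chosen to output $\Ans[k][i]$ (i) to any prescribed inverse-polynomial accuracy, for each fixed $k$, and (ii) exactly, for every $k$, if the DP states are integers.
\end{proposition}

\section{Conclusions}

The expressiveness theorem for edge lists follows from one attention pattern: select the tokens with a given label and weight them by a priority. Edges use it to query one another, and a sink turns its average into a sum.

\textbf{Limitations:} Like the original, this is an existence result for unmasked attention, and it says nothing about training. Exactness uses the rounding inherent in finite precision. For non-integer states and growing $k$, an unstable recurrence can amplify the MLP and rounding errors in \eqref{eq:run}. The Transformer reproduces those errors and adds none.

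\appendix

\section{Related Works and Discussions}\label{sec:related}

\subsection{Transformers for Graph Algorithms}

Theorem~\ref{thm:main} and the idea of routing by node name at constant width are due to Wu et al.\ \cite{wu}, who build on the DP construction of Feng et al.\ \cite{feng}. We know of no other proof of the theorem in this form. Kim et al.\ \cite{kim} simulate graph networks using orthonormal node identifiers, whose dimension grows with the graph. Sanford et al.\ \cite{sanfordgraph} simulate parallel graph algorithms using growing width and arbitrary token-wise functions.

The closest recent construction is that of Luo et al.\ \cite[Theorem 6]{luo}. It simulates time-respecting message passing with edge tokens alone and one layer per round, so it already does without node-to-edge broadcast. It uses orthonormal identifiers and, in general, four heads per layer, and it is approximate at finite temperature. It therefore does not give a constant-width, log-precision simulation. Our contribution is to combine such routing with neutral messages and per-node sinks, which reduces all of Theorem~\ref{thm:main} to Lemma~\ref{lem:head}.

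\subsection{Attention as a Computational Primitive}

Lookup by the score $2q\ell-\ell^2$ and the passage from hard to soft attention through a score gap are standard \cite{barcelo,yang}. Lemma~\ref{lem:head}(a) merges and reproves the cases of the COPY and MEAN operations of \cite{feng} that we need. Rounding is used to remove attention errors in \cite{sanford,li}, and feed-forward constructions like ours are collected in \cite{cookbook}.

Zero-valued sinks appear in \cite{miller,xiao}. Weiss et al.\ \cite{weiss} count $d$ tokens by attending to an extra token and inverting $1/(d+1)$. Tien and Stevens \cite{tien} approximate sums over graph tokens through uniform attention, in real arithmetic. Lemma~\ref{lem:head}(b) instead makes the softmax denominator nearly constant, a device that Giannou et al.\ \cite{giannou} use to linearize softmax.

\section{Supplementary Materials for Theoretical Results}

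\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
\textbf{Token-wise Operations:} GeLU and ReLU differ at $z$ by $|z|\Phi(-|z|)\le e^{-z^2/2}/\sqrt{2\pi}$, so after rounding they agree for $z=0$ and for $|z|\ge B$. With either activation, a neuron with a large bias is therefore linear. A neuron also computes $z_+=\max(z,0)$ on integers, by scaling up and down by a power of two.

Hence a constant number of layers with zero attention can apply an affine map, erase a coordinate by subtracting it, or evaluate a constant-size MLP. They can compute $[z]$ by multiplying by $2^{-B}$, which rounds, and then by $2^B$. They can clip an integer $z$ to an integer interval $[l,u]$ as $l+(z-l)_+-(z-u)_+$.

\medskip
\textbf{Embedding:} Let $x_p$ be the number at position $p$. Let $\nu_p$ and $\kappa_p$ be the indicators that this token is a node and a cost, respectively. Embed it as $(1,x_p,x_p^2,\nu_p,\kappa_p,p,p^2)$, followed by a constant number of zero scratch coordinates.

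\medskip
\textbf{Block 1 -- Reading Two Tokens Ahead:} Apply Lemma~\ref{lem:head}(a) with labels $r$, zero priorities, and queries $p+1$ and $p+2$. Token $p$ obtains $x_{p+1},x_{p+2},\kappa_{p+1},\kappa_{p+2}$, where an index past the end means the last token. Then
\[
E_p=\kappa_{p+2}\qquad\text{and}\qquad S_p=\nu_p-\kappa_{p+1}-\kappa_{p+2}
\]
are the indicators that $p$ begins an edge triple and a state pair, respectively.

The rest of the network runs rounds $t=0,\dots,k$, with one head each. The labels are always $\ell_r=x_r$. The queries are $q_p=x_{p+1}$ for $t<k$, and $q_p=x_p$ for $t=k$. We prove by induction:
\begin{equation}\label{eq:claim}
\text{in round $t$, every token whose query is a node $i$ obtains $a_t(i)$.}
\end{equation}
For $t=k$ this is the required output. For the query $i$, the set $G_p=\{r:x_r=i\}$ contains one token with $E_r=1$ for each $j\in\mathcal T(i)$, exactly one token with $S_r=1$, and possibly some tokens with neither flag.

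\medskip
\textbf{Block 2 -- Round $0$:} Apply Lemma~\ref{lem:head}(a) with priorities $S_r$ and values $x_{r+1}$. It selects the state pair of $i$ and returns $a_0(i)$.

\medskip
\textbf{Block 3 -- Round $t\ge1$:} Every token $r$ applies the MLP for $g$ to its previous result and $x_{r+2}$, and rounds. It clips the outcome to $[-M,M]$ if $E_r=1$, and to $[\bot,\bot]$ otherwise; these endpoints are affine in $E_r$. The first token of a triple $(i,j,c[i][j])$ had query $j$ in round $t-1$. By induction, the clipped outcome is
\[
m_r=\begin{cases}
\hat g\big(a_{t-1}(j),c[i][j]\big)&\text{if $r$ begins the triple }(i,j,c[i][j]),\\
\bot&\text{if }E_r=0.
\end{cases}
\]
Now apply Lemma~\ref{lem:head} with values $m_r$ and the following priorities:
\[
\begin{array}{l|cccc}
\square&\max&\min&\mathrm{mean}&\mathrm{sum}\\\hline
\text{priority }\pi_r&m_r&-m_r&E_r&S_r\\
\text{part of the lemma}&\text{(a)}&\text{(a)}&\text{(a)}&\text{(b)}
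\end{array}
\]
For max, min and sum, the tokens with $E_r=0$ hold the neutral element and do not affect the aggregate. For sum, the state token of $i$ is the required token of priority $1$ and value $0$. For mean, the priority excludes the tokens with $E_r=0$, unless $\mathcal T(i)$ is empty, in which case the result is $\bot$. In every case the query $i$ returns the rounded aggregate in \eqref{eq:run}. Applying $\hat f$ gives $a_t(i)$, which proves \eqref{eq:claim}.

\medskip
\textbf{Resources:} Each round takes a constant number of layers and erases the scratch coordinates it no longer needs. So the depth is $O(k)$ and the width is constant. Every intermediate number, at every token, is computed from the embeddings and from messages in $[-M,M]$ by a constant number of layers with polynomially bounded weights. Hence $O(\log N)$ bits prevent overflow, independently of $k$.
\end{proof}

As in \cite{wu}, the answers are left on the node tokens. One more lookup, with query $p-1$, moves them to the positions of the initial answers. States and costs of constant dimension are handled with one head per coordinate, using a token's first coordinate as its label.

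\subsection{Proof of Lemma~\ref{lem:head}}\label{sec:head}

\begin{proof}
Let $\lambda=16M^4$. Take $(\beta,\gamma)=(\lambda,1)$ in (a) and $(\beta,\gamma)=(\ln\lambda,\lambda)$ in (b). Use the query vector $(q_p,1)$, the key $(2\lambda^2\ell_r,\ \beta\pi_r-\lambda^2\ell_r^2)$ and the value $\gamma v_r$. Up to a term independent of $r$, which softmax ignores, the score is
\[
-\lambda^2(q_p-\ell_r)^2+\beta\pi_r .
\]
A token outside $G_p$ trails the top score by at least $\lambda^2-2\lambda M\ge\lambda$. In (a), a token of $G_p$ with less than the highest priority also trails by at least $\lambda$. These tokens have total attention weight at most $Me^{-\lambda}$, so deleting them changes the output by at most $2\lambda M\cdot Me^{-\lambda}\le1/\lambda$. After the deletion, the output in (a) is $\mu$. In (b) it is
\[
\frac{\lambda\mu}{\lambda+|G_p|-1},
\]
which is within $|\mu|M/\lambda\le M^3/\lambda$ of $\mu$. In both cases the error is at most $(M^3+1)/\lambda\le1/(8M)$.

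In finite precision, the scores are exact apart from the rounding of $\ln\lambda$. The shifted exponentials lie in $[0,1]$ and sum to at least $1$. So each attention weight changes by $O(M^22^{-B})$ and the output by $O(\lambda^22^{-B})$, which is below $1/(8M)$ for large enough $B=O(\log M)$.

Adding $1/(4M)$ to the output now gives $\mu+\theta$ with $0<\theta<1/(2M)$. Since $\mu$ is a fraction with denominator at most $M$, no half-integer lies in $(\mu,\mu+\theta]$. Therefore $[\mu+\theta]=[\mu]$, which equals $\mu$ in (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:true}}\label{sec:true}

\begin{proof}
We return to the original units. Given an inverse-polynomial $\epsilon$, take MLPs of accuracy $\epsilon/2$ on arguments up to $NR$, and take $\delta\le\epsilon/2$. Finite precision changes the output of a constant-size MLP with polynomial weights and inputs by at most $\mathrm{poly}(N)2^{-B}$, which we make at most $\epsilon/4$. Rounding adds at most $\epsilon/4$, and clipping cannot increase the distance to a true message. So $\hat f$ and $\hat g$ have error at most $\epsilon+L\eta$ under perturbations $\eta<\rho$.

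Let $e_t=\max_i|a_t(i)-\Ans[t][i]|$, so that $e_0=0$. Each aggregator is $N$-Lipschitz in the maximum norm. Hence
\[
e_t\le\epsilon+L\big(\epsilon+N(\epsilon+Le_{t-1})\big)
\]
as long as the perturbations stay below $\rho$. For fixed $k$ and a small enough inverse-polynomial $\epsilon$ they do, and $e_k=O(N^k\epsilon)$. This proves (i).

For (ii), a step from exact states has error $O(N\epsilon)$. Choose $\epsilon$ to make this less than $1/2$, and append rounding to the nearest integer, a token-wise operation, to $\hat f$. Then $e_{t-1}=0$ implies $e_t=0$, so every step is exact.
\end{proof}

\end{document}
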